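# The Locality Exponent of Classical Acceleration for $\ell_1$-Regularized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which teleportation parameters $\alpha$ FISTA is local on $\ell_1$-regularized PageRank, meaning that its degree-weighted work is nearly linear in the inverse regularization $1/\rho$ on every graph. We prove that this happens if and only if $\alpha\ge \frac32-\sqrt2\approx0.0858$. More generally, for every fixed $\alpha$ and every constant momentum, the worst-case work is $\rho^{-\kappa}$ up to logarithmic factors. The exponent $\kappa\in[1,2)$ is the least $p$ for which a scalar recurrence is stable on an explicit convex region $\Omega_p\subset\mathbb C$. No confinement condition is needed. The characterization extends to arbitrary momentum and restart schedules, where it gives a sharp trade-off. Among schedules with exponent at most $p$, the best linear convergence rate is $\alpha^{\theta(p)+o(1)}$, where $\theta(p)=\pi/\bigl(2\pi-2\arcsin(2/p-1)\bigr)$. This interpolates between the unaccelerated rate $\alpha$ at $p=1$ and the accelerated rate $\sqrt\alpha$ at $p=2$.

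## 1 Introduction

Personalized PageRank scores the vertices of a graph by their proximity to a seed $v$, and is a basic tool in local clustering [ACL06]. Its $\ell_1$-regularized form [FRS+19] is
$$
\min_{x\in\mathbb R^n}\;F_\rho(x):=\tfrac12x^\top Qx-\alpha\,x_v/\sqrt{d_v}+\alpha\rho\sum_i\sqrt{d_i}\,|x_i|. \tag{RPPR}
$$
Here $d_i$ is the degree of vertex $i$, and $Q$ is the shifted normalized Laplacian defined in Section 3. The support of the minimizer has volume at most $1/\rho$. A first-order method pays at each step for the volume of its current support, so it is cheap only if the intermediate iterates are also sparse.

**Motivation.** ISTA never leaves the optimal support. Fountoulakis and Martínez-Rubio [FM26] showed that FISTA can, and they bounded the extra cost by $O(\sqrt{\operatorname{vol}(\mathcal B)}/(\rho\alpha^{3/2}))$ when all spurious activations lie in a set $\mathcal B$. On their bad instances, which are stars, one step still costs $O(1/\rho)$ at fixed $\alpha$. Their experiments on real graphs mostly favor FISTA, with slowdowns at small $\alpha$. In practice $\alpha$ is often a fixed constant, while $1/\rho$ grows with the size of the cluster sought. This suggests a question: *for a given $\alpha$, what power of $1/\rho$ does FISTA pay in the worst case?*

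**Exact exponent and phase transition.** For standard FISTA, the worst-case work to reach objective accuracy $\rho^2$ is $\widetilde\Theta(\rho^{-\kappa(\alpha)})$, where
$$
\kappa(\alpha)=1\iff\alpha\ge\tfrac32-\sqrt2,\qquad\quad \kappa(\alpha)=2-(4\sqrt2+o(1))\,\alpha^{1/4}\quad(\alpha\to0).
$$
The reason is that the momentum recurrence is always stable in $\ell_2$, but can be unstable in $\ell_p$ for $p<2$. Soft-thresholding must then cancel the unstable mode. It moves each degree-normalized coordinate by at most $\alpha\rho$, so it has to act on a large set.

**Rate versus locality.** Changing the momentum over time, or restarting on a fixed schedule, does not avoid this cost. A schedule with exponent $1$ improves on the rate of ISTA by at most an absolute constant factor. We determine which power of $\alpha$ becomes available at each larger exponent.

**Contributions.**

- *A reduction to the linear iteration.* On every graph, the cumulative spurious work is bounded by $\ell_p$ norms of an unthresholded recurrence (Lemma 4.1).
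- *Matching bounds.* We determine the exponent for every constant momentum (Theorem 4.5) and every schedule (Theorem 4.6).
- *The phase diagram.* Momentum $\beta\le1/3$ is local for all $\alpha$. The original Beck–Teboulle schedule is local exactly when $\alpha\ge1/3$, and standard FISTA exactly when $\alpha\ge\frac32-\sqrt2$ (Theorems 4.7 and 4.8).
- *The optimal trade-off.* We prove a limit on the rate of every schedule in terms of its exponent, and construct restart schedules that attain the limiting power of $\alpha$ (Theorem 4.9).

## 2 Related work

The push method [ACL06] and ISTA [FRS+19] have work $\widetilde O(1/(\alpha\rho))$. Both analyses use a monotonicity property that momentum destroys.

**Accelerated local algorithms.** Fountoulakis and Yang [FY22] asked for work $\widetilde O(1/(\rho\sqrt\alpha))$. After progress in [MWP23, WY26], this was attained by Cui, Wei and Yang [CWY26] and by Zhou [Zho26]. Li et al. [LXYZ26] obtain almost-linear work for the approximation guarantee of [ACL06], with idealized linear solves. These algorithms use active sets, linear solvers, or continuation with additional constraints. Their analyses do not cover the classical iteration.

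**The work of FISTA.** The closest work is [FM26]. We use its work model, and its idea of charging nearly active vertices to a core of volume $O(1/\rho)$ and all other activations to a uniform slack. Zhou [Zho26] points out that its star instances have $\rho=\Theta(1/m)$, where $m$ is the degree of the center. Their lower bound is therefore linear in $1/\rho$.

**Complex spectra and $\ell_p$ geometry.** Goyal and Grand-Clément [GG23] and Akian et al. [AGQS22] study Nesterov's recurrence for nonsymmetric matrices, through regions in the complex plane. Our matrices are symmetric, and complex parameters enter because sparsity is measured outside $\ell_2$. The ellipses that make up $\Omega_p$ are familiar as the $\ell_p$ spectra of regular trees [FP83]. The reduction of $\ell_p$ numerical ranges to two points, and the angle $\arcsin(2/p-1)$, come from the theory of symmetric Markov semigroups [LP95, HKV16]. Our geometric lemmas adapt those ideas. The two convexity inequalities behind Lemma 4.1 are nonsmooth forms of the sector and off-by-one constraints of [LRP16]. The value $1/3$ also appears in [AA01], as a sufficient bound for the convergence of inertial proximal methods.

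## 3 Preliminaries and notation

Graphs are finite, simple, undirected and unweighted, with no isolated vertices. We write $A$ for the adjacency matrix, $D$ for the degree matrix, $P=D^{-1}A$, and $\operatorname{vol}(S)=\sum_{i\in S}d_i$. Throughout, $\alpha\in(0,1)$, $\rho\in(0,\frac12]$ and
$$Q=\alpha I+\tfrac{1-\alpha}2\bigl(I-D^{-1/2}AD^{-1/2}\bigr).$$
Positive constants $c,C$ may depend on $\alpha$, the momentum and fixed auxiliary parameters. They never depend on $\rho$, the input graph, the seed or the iteration count.

We work with $u=D^{-1/2}x$ and degree-weighted norms:
$$\langle f,g\rangle=\sum_id_if_ig_i,\qquad \|f\|_p^p=\sum_id_i|f_i|^p,\qquad \|f\|_M^2=\langle f,Mf\rangle .$$
The pairing is bilinear, also for complex vectors, and $P$ is symmetric with respect to it. Put
$$m(w)=(1-\alpha)\tfrac{1+w}2,\qquad W=m(P),\qquad b=\alpha\mathbf 1_v/d_v,\qquad\tau=\alpha\rho .$$
Then $0\preceq W\preceq(1-\alpha)I$, and the objective is $F(u)=\frac12\|u\|_{I-W}^2-\langle b,u\rangle+\tau\|u\|_1$.

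The minimizer $u^\star$ is nonnegative [FRS+19]. With $S^\star=\operatorname{supp}u^\star$, it satisfies
$$u^\star=Wu^\star+b-\xi^\star,\qquad 0\le\xi^\star\le\tau,\qquad \xi^\star=\tau\text{ on }S^\star. \tag{1}$$
Pairing (1) with the all-ones vector gives $\alpha\|u^\star\|_1+\|\xi^\star\|_1=\alpha$. Hence $\operatorname{vol}(S^\star)\le1/\rho$ and $\|u^\star\|_p\le1$ for all $p\ge1$. It also follows that the *core*
$$\mathcal C=\{i:\xi_i^\star>\tau/2\}$$
has volume at most $2/\rho$.

### 3.1 FISTA with a momentum schedule

A *schedule* is a sequence $(\beta_k)_{k\ge0}$ in $[0,1]$. It may depend on $\alpha$, but not on $\rho$ or the graph. Starting from $x_{-1}=x_0=0$, FISTA forms $y_k=x_k+\beta_k(x_k-x_{k-1})$ and takes a unit proximal-gradient step from $y_k$. In normalized variables,
$$u_{k+1}=W\bigl((1+\beta_k)u_k-\beta_ku_{k-1}\bigr)+b-\xi_{k+1}. \tag{2}$$
Here $\xi_k$ is the amount removed by soft-thresholding. Thus $|\xi_k|\le\tau$, and $\xi_k=\tau\operatorname{sign}u_k$ on $\operatorname{supp}u_k$.

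ISTA has $\beta_k=0$. *Standard FISTA*, as in [FM26], has $\beta_k=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}$. The schedule of [BT09] has $\beta_k\to1$. A restart is a step with $\beta_k=0$.

**Definition 3.1.** The work of $N$ steps is
$$\mathrm{Work}(N)=\sum_{k<N}\bigl(\operatorname{vol}(\operatorname{supp}y_k)+\operatorname{vol}(\operatorname{supp}x_{k+1})\bigr).$$

With $V_k=\operatorname{vol}(\operatorname{supp}x_k)$, we have $\sum_{k\le N}V_k\le\mathrm{Work}(N)\le3\sum_{k\le N}V_k$.

The *residual polynomials* of a schedule are defined by
$$r_{-1}=r_0=1,\qquad r_{k+1}(w)=m(w)\bigl((1+\beta_k)r_k(w)-\beta_kr_{k-1}(w)\bigr).$$
We write $\Lambda_\beta(m)$ for the largest modulus of a root of
$$\lambda^2-(1+\beta)m\lambda+\beta m=0. \tag{3}$$
For $m\in[0,1-\alpha]$ we have $\Lambda_\beta(m)<1$, since the quadratic is positive at $\pm1$ and $\beta m<1$. For $|m|\le1$ we have $\Lambda_\beta(m)\le3$.

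## 4 FISTA's locality exponent in RPPR

We first bound the spurious work by a linear quantity, and then control that quantity uniformly over graphs. The resulting exponent turns out to be exact. The upper bounds and the phase diagram are proved in Appendix A, the lower bounds in Appendix B, and the trade-off in Appendix C.

### 4.1 Spurious activations and the linear iteration

An active vertex outside $\mathcal C$ has $|\xi_{k,i}-\xi_i^\star|\ge\tau/2$. The difference $\xi_k-\xi^\star$ satisfies an energy inequality and is also bounded pointwise by $2\tau$. Combining these two facts lets us replace $\ell_2$ by any $\ell_p$.

**Lemma 4.1.** For every graph, seed and schedule,
$$\sum_{k\ge1}\operatorname{vol}(\operatorname{supp}x_k\setminus\mathcal C)\le16\sum_{k\ge0}\ \min_{1\le p\le2}\left(\frac{72\,\|r_k(P)u^\star\|_p}{\alpha^4\rho}\right)^p .$$

### 4.2 Spectral regions and the exponent

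For $p\in[1,2]$ let $\nu=\nu(p)=2/p-1$. Let $\Omega_1$ be the closed unit disc, and for $p>1$ let
$$\Omega_p=\left\{\frac{\cosh(\sigma+\mathrm i\omega)}{\cosh t}:\ t\ge0,\ \ 0\le\sigma\le\nu t,\ \ \omega\in\mathbb R\right\}.$$
These sets shrink from the disc to $\Omega_2=[-1,1]$. In the lower bounds, the parameter $t$ will correspond to a graph whose volume grows by a factor $e^{2t}$ per layer.

**Lemma 4.2.** For every graph, every $p\in[1,2]$ and every polynomial $r$ of degree at most $k$, where $k\ge1$,
$$\|r(P)\|_{p\to p}\le2e^5k^2\max_{\Omega_p}|r|.$$

**Definition 4.3.** The *locality exponent* of a schedule is
$$\kappa=\inf\{p\in[1,2]:R(p)\le1\},\qquad\text{where}\quad R(p)=\limsup_{k\to\infty}\ \max_{\Omega_p}|r_k|^{1/k}.$$
The schedule is *local* if $\kappa=1$.

The function $R$ is nonincreasing, and $R(2)<1$ by Lemma A.1. For the usual schedules it can be read off from the quadratic (3).

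**Lemma 4.4.** If $\beta_k\to\beta$, then $R(p)=\max_{w\in\Omega_p}\Lambda_\beta(m(w))$ for $p<2$. Consequently
$$\kappa=\min\bigl\{p\in[1,2]:\ \Lambda_\beta(m(w))\le1\text{ for all }w\in\Omega_p\bigr\}<2,$$
and $R(\kappa)=1$ whenever $\kappa>1$.

### 4.3 Matching work bounds

**Theorem 4.5.** Fix $\alpha$ and a constant momentum $\beta\in[0,1]$, with exponent $\kappa$.

1. On every graph and for every $N$,
$$\mathrm{Work}(N)\le\frac{6N}\rho+C\rho^{-\kappa}\log^5\frac1\rho .$$
If $R(1)<1$, the logarithmic factor can be omitted.
2. Suppose $\kappa>1$. For every sufficiently small $\rho$ there is a seeded graph of volume $O(\rho^{-2})$ on which $F_\rho(x_N)-\min F_\rho\le\rho$ implies
$$\mathrm{Work}(N)\ge\max_{k\le N}V_k\ge c\Bigl(\rho\log\frac1\rho\Bigr)^{-\kappa}.$$
3. Suppose $\kappa>1$. For some $\kappa'>1$, statement 2 holds with the bound $c\rho^{-\kappa'}$ on trees whose maximum degree depends only on $\alpha$ and $\beta$.

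In all cases, the worst-case work to reach accuracy $\rho^2$ is $\widetilde\Theta(\rho^{-\kappa})$.

The first term in statement 1 pays for the core. The second pays for every spurious activation in the entire run. On the instances in statement 2, ISTA needs only $O(\rho^{-1}\log(1/\rho))$ work. Over-regularizing by a constant factor changes only the constants.

The same exponent governs arbitrary schedules.

**Theorem 4.6.** Fix $\alpha$ and a schedule, with exponent $\kappa$. Uniformly over graphs, seeds and $N$, we have $\mathrm{Work}(N)\le6N/\rho+\rho^{-\kappa-o(1)}$ as $\rho\to0$. If $V(\rho)$ is the supremum of $V_k$ over graphs, seeds and $k$, then
$$\limsup_{\rho\to0}\frac{\log V(\rho)}{\log(1/\rho)}=\kappa .$$

### 4.4 When FISTA is local

**Theorem 4.7.** A schedule with $\beta_k\to\beta$ is local if and only if
$$\alpha\ge\frac{\max\{3\beta-1,0\}^2}{9\beta^2+2\beta+1}.$$
Strict inequality is equivalent to $R(1)<1$.

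So $1/3$ is the largest constant momentum that is local for every $\alpha$. The schedule of [BT09] is local exactly when $\alpha\ge1/3$.

**Theorem 4.8.** Standard FISTA is local if and only if $\alpha\ge\frac32-\sqrt2$. For smaller $\alpha$, with $\psi=\arccos(1-\sqrt\alpha)$,
$$1<\frac2{1+\sin2\psi}\le\kappa\le\frac2{1+4\psi/\pi}<2 .$$
As $\alpha\to0$, $\ \kappa=2-(4\sqrt2+o(1))\alpha^{1/4}$.

**Remark.** At and above the threshold, the boundary overhead of [FM26] can be replaced by $\widetilde O_\alpha(1/\rho)$ with no hypothesis on the graph. Below the threshold this is false, whatever dependence on $\alpha$ is allowed, even on trees of bounded degree.

### 4.5 Faster schedules are less local

Let $\mathrm{Gap}_k$ be the supremum of $F_\rho(x_k)-\min F_\rho$ over graphs, seeds and $\rho$. Define
$$\theta(p)=\frac{\pi}{2\pi-2\arcsin(2/p-1)} .$$
Thus $\theta(1)=1$, $\theta(4/3)=3/5$ and $\theta(2)=1/2$.

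**Theorem 4.9.**

1. If $\alpha\le1/12$, every schedule with exponent $\kappa$ has $\mathrm{Gap}_k\ge\exp\bigl(-28\,\alpha^{\theta(\kappa)}k-o(k)\bigr)$.
2. Let $1<p<2$ and $\theta(p)<\theta<1$. There is $c_0>0$, depending only on $p$ and $\theta$, such that for every $\alpha$ some periodic schedule has $\kappa\le p$ and $\mathrm{Gap}_k\le C\exp(-c_0\alpha^\theta k)$.

ISTA and standard FISTA attain the endpoints $p=1$ and $p=2$. Hence the best rate at exponent at most $p$ is $\alpha^{\theta(p)+o(1)}$ as $\alpha\to0$, for every $p\in[1,2]$. In particular, a local schedule has rate at most $28\alpha$. Schedules with rate $\Omega(\sqrt\alpha)$ must have $\kappa\ge2-O(1/\log(1/\alpha))$.

## 5 Numerical values

The table evaluates Theorem 4.8, with intervals rounded outward. We ran no experiments.

| $\alpha$ | $0.2$ | $0.1$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|---|---|
| $\kappa(\alpha)$ | $1$ | $1$ | $[1.12,1.28]$ | $[1.34,1.52]$ | $[1.56,1.70]$ |

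The value $\alpha=0.2$, used in most experiments of [FM26], lies in the local phase. Their sweeps down to $10^{-3}$ cross the threshold. In terms of the damping factor $(1-\alpha)/(1+\alpha)$ of the non-lazy walk, the threshold is about $0.842$. The customary value $0.85$ is just inside the nonlocal phase.

## 6 Conclusion, limitations and future work

At fixed teleportation, the worst-case support of FISTA is determined by the $\ell_p$ stability of its linear part. This gives the exact exponent of $1/\rho$, the boundary of the local phase, and the best power of $\alpha$ in the rate at each exponent.

Our results concern $\rho\to0$ at fixed $\alpha$. We did not optimize the dependence of the constants on $\alpha$, and the logarithmic factors in Theorem 4.5 do not match. The lower bounds do not cover momentum that depends on $\rho$ or on the iterates, other step sizes, or an added nonnegativity constraint. The schedules in Theorem 4.9 establish sharpness and are not meant to compete with [CWY26, Zho26]. The exact exponent under a given degree bound remains open.

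## A Proofs

We use Bernstein's lemma [Ran95, §5.5] in the following form. Let $K\subset\mathbb C$ be compact, convex and not a point. Let $g$ be the Green function of its complement with pole at infinity, extended by zero on $K$. Then every polynomial of degree at most $k$ satisfies $|r|\le e^{kg}\max_K|r|$. For $K=[-1,1]$, we have $e^{g(w)}=\max_\pm|w\pm\sqrt{w^2-1}|$.

### A.1 Energy estimates

**Lemma A.1 (Stability in $\ell_2$).** For every schedule:

1. From any start $u_{-1}=u_0$, $\ F(u_k)-F(u^\star)\le(1+\alpha)^{-k}(F(u_0)-F(u^\star))$.
2. On $[-1,1]$, $\ |r_k|\le(1+\alpha)^{-k/2}$.
3. If $a_{-1}=a_0=0$ and $a_{k+1}=W((1+\beta_k)a_k-\beta_ka_{k-1})+f_{k+1}$, then $\|a_k\|_2\le C\max_{j\le k}\|f_j\|_2$.

*Proof.* Put $\delta_k=u_k-u_{k-1}$, $z=\delta_{k+1}-\beta_k\delta_k$ and $\mathcal E_k=F(u_k)-F(u^\star)+\frac12\|\delta_k\|_W^2$. By (2), $-Wz$ is a subgradient of $F$ at $u_{k+1}$. Strong convexity gives
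$$F(u_k)\ge F(u_{k+1})+\langle Wz,\delta_{k+1}\rangle+\tfrac\alpha2\|\delta_{k+1}\|_2^2$$
and
$$2\alpha\bigl(F(u_{k+1})-F(u^\star)\bigr)\le\|Wz\|_2^2\le\|z\|_W^2 .$$
Also $2\langle Wz,\delta_{k+1}\rangle=\|z\|_W^2+\|\delta_{k+1}\|_W^2-\beta_k^2\|\delta_k\|_W^2$. Together these yield $\mathcal E_k\ge(1+\alpha)\mathcal E_{k+1}$, which proves statement 1.

The argument uses only $0\preceq W\preceq(1-\alpha)I$. With $b=0$ and $\tau=0$, it shows that each linear step contracts the seminorm $(\|a_k\|_{I-W}^2+\|a_k-a_{k-1}\|_W^2)^{1/2}$ by $(1+\alpha)^{-1/2}$. The scalar case $W=m(w)$ gives statement 2. Adding $f_k$ to $a_k$ changes the seminorm by at most $\|f_k\|_2$, so summing a geometric series gives statement 3. ∎

**Proof of Lemma 4.1.** Set
$$e_k=u_k-u^\star,\quad \zeta_k=\xi_k-\xi^\star,\quad h_k=-r_k(P)u^\star,\quad a_k=e_k-h_k,\quad\delta_k=a_k-a_{k-1}.$$
Subtracting (1) from (2) gives
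$$e_{k+1}=W\bigl((1+\beta_k)e_k-\beta_ke_{k-1}\bigr)-\zeta_{k+1}. \tag{4}$$
The sequence $h_k$ solves (4) without the last term, from the same initial values. Hence $a_0=\delta_0=0$ and
$$-\zeta_k=(I-W)a_k+W(\delta_k-\beta_{k-1}\delta_{k-1}). \tag{5}$$

Fix $N$, and let unmarked sums run over $1\le k\le N$. Monotonicity of the subdifferential gives $\langle\zeta_k,e_k\rangle\ge0$. Moreover $\langle\xi_k,u_k-u_{k-1}\rangle\ge\tau\|u_k\|_1-\tau\|u_{k-1}\|_1$, so
$$\sum\langle\zeta_k,e_k-e_{k-1}\rangle\ge\tau\|u_N\|_1-\langle\xi^\star,u_N\rangle\ge0 .$$
With $T=\sum\langle|\zeta_k|,|h_k|+|h_{k-1}|\rangle$, it follows that
$$-\sum\langle\zeta_k,a_k\rangle\le T,\qquad-\sum\langle\zeta_k,\delta_k\rangle\le T. \tag{6}$$

Write $\mathsf A^2=\sum\|a_k\|_2^2$, $\mathsf B^2=\sum\|\delta_k\|_2^2$ and $\mathsf Z^2=\sum\|\zeta_k\|_2^2$. Pair (5) with $\delta_k$ and sum. The first term on the right contributes
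$$\tfrac12\|a_N\|_{I-W}^2+\tfrac12\sum\|\delta_k\|_{I-W}^2\ge\tfrac\alpha2\mathsf B^2.$$
The second contributes at least $\frac12\sum(\|\delta_k\|_W^2-\|\delta_{k-1}\|_W^2)\ge0$. By (6), $\mathsf B^2\le2T/\alpha$.

Pairing (5) with $a_k$ instead gives $\alpha\mathsf A^2-2\mathsf A\mathsf B\le T$. Since $2\mathsf A\mathsf B\le\frac\alpha2\mathsf A^2+\frac2\alpha\mathsf B^2$, we get $\mathsf A^2\le10T/\alpha^3$. By (5) again,
$$\mathsf Z^2\le(\mathsf A+2\mathsf B)^2\le MT,\qquad M:=36/\alpha^3 .$$

For $0\le z\le2\tau$, $h\ge0$ and $1\le p\le2$, we have
$$Mzh\le\tfrac14z^2+\tfrac14(2\tau)^{2-p}(4Mh)^p .$$
Indeed, the first term suffices if $z\ge4Mh$, and otherwise $z\le(2\tau)^{2-p}(4Mh)^{p-1}$. Apply this to each term of $MT$, using an arbitrary exponent $p_k$ for $h_k$. The quadratic terms add up to $\mathsf Z^2/2$, so
$$\mathsf Z^2\le4\tau^2\sum_{k=0}^N\bigl(2M\|h_k\|_{p_k}/\tau\bigr)^{p_k}.$$
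Finally, $|\zeta_k|\ge\tau/2$ on $\operatorname{supp}x_k\setminus\mathcal C$. The volumes of these sets therefore sum to at most $4\mathsf Z^2/\tau^2$. Let $N\to\infty$. ∎

### A.2 The regions $\Omega_p$

Let $Y(w)=\frac{1-w}{1+w}$, and let $\mathcal L(\gamma)=\{w:|\arg Y(w)|\le\gamma\}\cup\{\pm1\}$. For $0<\gamma\le\pi/2$ this lens is an intersection of two discs and has $0$ in its interior.

**Lemma A.2 (Geometry).**

1. $\Omega_p$ is compact and convex, and is continuous in $p$ for the Hausdorff distance.
2. $\mathcal L(\arcsin\nu)\subseteq\Omega_p\subseteq\mathcal L(\pi\nu/2)$.
3. As $w\to1$ in $\Omega_p$, $\ \sin|\arg Y(w)|\le(1+o(1))\nu$. This is uniform for $\nu$ bounded away from $1$.

*Proof.* The sets $\Omega_1$ and $\Omega_2$ are explicit, so let $0<\nu<1$. Then $\Omega_p$ is the union over $t\ge0$ of the filled ellipses with semiaxes $\cosh\nu t/\cosh t$ and $\sinh\nu t/\cosh t$. They shrink to $0$ as $t\to\infty$. So $\Omega_p$ is compact and star-shaped about $0$.

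*Convexity.* The squared support function of the $t$-th ellipse in direction $e^{\mathrm i\phi}$ is
$$\frac{\cos^2\phi+\sinh^2\nu t}{1+\sinh^2t}.$$
As a function of $\sinh^2t$, the numerator is strictly concave, because its derivative $\nu\sinh2\nu t/\sinh2t$ strictly decreases. The denominator is affine. The ratio therefore has a unique maximizer $t$. That ellipse has a unique maximizing point in direction $e^{\mathrm i\phi}$; if $t=0$, this holds because then $\cos\phi\ne0$. Thus every nonzero linear functional has a unique maximizer on $\Omega_p$. Every boundary point of the convex hull then belongs to $\Omega_p$, and star-shapedness gives convexity.

*Angles.* Let $w=\cosh(\sigma+\mathrm i\omega)/\cosh t$ with $0\le\sigma<t$. Then
$$\tan|\arg Y(w)|=\frac{2|\operatorname{Im}w|}{1-|w|^2}=\frac{2\sinh\sigma\cosh t\,|\sin\omega|}{\sinh^2t-\sinh^2\sigma+\sin^2\omega}.$$
Applying the AM–GM inequality to the denominator yields
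$$\sin|\arg Y(w)|\le\frac{\tanh\sigma}{\tanh t},\qquad\text{with equality if }\sin^2\omega=\sinh^2t-\sinh^2\sigma. \tag{7}$$
On $\Omega_p$ we have $|w|\le\cosh\nu t/\cosh t$, so $w\to1$ forces $t\to0$. This proves statement 3.

Now take $\sigma=\nu t$, with $\omega\in[0,\pi/2]$ giving equality in (7). As $t$ increases from $0$, these points trace a curve in $\Omega_p$ from $1$ to the positive imaginary axis. Since $\tanh\nu t\ge\nu\tanh t$, the curve avoids the interior of $\mathcal L(\arcsin\nu)$. It meets every ray from $0$ in the first quadrant. Star-shapedness and symmetry in both axes give the first inclusion in statement 2.

For the second inclusion, fix $t>0$. The function $s\mapsto\arg Y(\cosh s/\cosh t)$ is harmonic on the strip $0<\operatorname{Re}s<t$. It is bounded in modulus by $\pi/2$ and vanishes on the left edge. By the maximum principle, its modulus is at most $\frac\pi2\operatorname{Re}s/t$.

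*Continuity.* For $\nu$ bounded away from $1$, the semiaxes are continuous in $\nu$ uniformly in $t$. Continuity at $\nu=1$ follows from statement 2. ∎

**Proof of Lemma 4.2.** Let $f$ be complex with $\|f\|_p=1$. Put $f^\sharp=\bar f|f|^{p-2}$, with value $0$ where $f=0$. Then $f^\sharp$ has dual norm $1$, $\langle f,f^\sharp\rangle=1$, and
$$\langle Pf,f^\sharp\rangle=\sum_{\text{edges }ij}(f_jf_i^\sharp+f_if_j^\sharp),\qquad\sum_{\text{edges }ij}(|f_i|^p+|f_j|^p)=1 .$$
For an edge with $|f_i|\ge|f_j|>0$, write $f_j/f_i=e^{-2t/p-\mathrm i\omega}$ with $t\ge0$. Then
$$\frac{f_jf_i^\sharp+f_if_j^\sharp}{|f_i|^p+|f_j|^p}=\frac{\cosh(\nu t+\mathrm i\omega)}{\cosh t}\in\Omega_p .$$
If exactly one of the two values vanishes, the ratio is $0\in\Omega_p$. By convexity, $\langle Pf,f^\sharp\rangle\in\Omega_p$. Hölder's inequality now gives $\|(wI-P)^{-1}\|_{p\to p}\le1/\operatorname{dist}(w,\Omega_p)$ for $w\notin\Omega_p$.

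Let $\Gamma$ be the curve at distance $k^{-2}$ from $\Omega_p$. It is convex and lies in the disc of radius $2$, so its length is at most $4\pi$. For $w\in\Gamma$, let $w'$ be the nearest point of $\Omega_p$. One of the segments from $w'$ to $\pm1$ has length at least $1$, and it lies in $\Omega_p$. Bernstein's lemma for that segment gives
$$|r(w)|\le(1+2k^{-2}+\sqrt8/k)^k\max_{\Omega_p}|r|\le e^5\max_{\Omega_p}|r|.$$
The claim follows from $r(P)=\frac1{2\pi\mathrm i}\oint_\Gamma r(w)(wI-P)^{-1}dw$. ∎

**Proof of Lemma 4.4.** Let $\Lambda=\max_{\Omega_p}\Lambda_\beta(m(w))$ and $\Lambda'>\Lambda$. Let $M(w)$ be the companion matrix of (3). Its Schur form gives $\|M(w)^\ell\|\le C\ell\Lambda^{\ell-1}<\Lambda'^{\,\ell}$ for some $\ell$, uniformly on $\Omega_p$. Since $\beta_k\to\beta$, every sufficiently late product of $\ell$ consecutive transition matrices also has norm at most $\Lambda'^{\,\ell}$. Thus $R(p)\le\Lambda$.

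For the converse we use Poincaré's theorem [Ela05, §8.2]. Suppose a linear recurrence has convergent coefficients, and the limiting characteristic roots have distinct moduli. Then, for a solution that is not eventually zero, the ratio of consecutive terms converges to one of those roots.

Let $w$ be nonreal and write $m(w)=z^2$ with $\operatorname{Im}z>0$. The ratios $g_k=r_k/(zr_{k-1})$ satisfy $g_1=z$ and $g_{k+1}=(1+\beta_k)z-\beta_k/g_k$. By induction they are well defined, with $\operatorname{Im}g_k\ge\operatorname{Im}z$. A nonzero root of $g^2-(1+\beta)zg+\beta$ satisfies
$$(1-\beta/|g|^2)\operatorname{Im}g=(1+\beta)\operatorname{Im}z>0.$$
So the two roots have distinct moduli, and only the larger has positive imaginary part. Hence $g_k$ converges to the larger root, and $|r_k(w)|^{1/k}\to\Lambda_\beta(m(w))$. Nonreal points are dense in $\Omega_p$ for $p<2$, so $R(p)=\Lambda$.

The remaining claims hold because $\Lambda$ is continuous in $p$ and is less than $1$ at $p=2$. ∎

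### A.3 Upper bounds and the phase diagram

**Proof of the upper bounds in Theorems 4.5 and 4.6.** Let $k_\rho=\lceil2\log(1/\rho)/\log(1+\alpha)\rceil$. In Lemma 4.1, use the exponent $2$ for $k>k_\rho$. By Lemma A.1(2), these terms sum to $O(1)$. For the other terms use an exponent $p$, Lemma 4.2 and $\|u^\star\|_p\le1$. Adding the core gives
$$\mathrm{Work}(N)\le\frac{6N}\rho+C\rho^{-p}\sum_{k=0}^{k_\rho}\Bigl((k+1)^2\max_{\Omega_p}|r_k|\Bigr)^p. \tag{8}$$
If $R(p)\le1$, the sum is at most $\rho^{-o(1)}$. Taking the infimum over such $p$ gives the upper bound on the work in Theorem 4.6. The same estimate gives $V_k\le2/\rho+\rho^{-\kappa-o(1)}$ for every $k$. If $R(1)<1$, the sum with $p=1$ is bounded.

For constant momentum, let $\lambda_1,\lambda_2$ be the roots of (3), with $|\lambda_1|\ge|\lambda_2|$. Then
$$r_k-\lambda_1r_{k-1}=\lambda_2^k(1-\lambda_1). \tag{9}$$
On $\Omega_\kappa$ we have $|\lambda_1|\le1$ and $|\lambda_2|^2\le|\beta m|\le1-\alpha$. So the $r_k$ are uniformly bounded there. With $p=\kappa$, the sum in (8) is $O(k_\rho^{2\kappa+1})$, which proves Theorem 4.5(1). ∎

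**Proof of Theorem 4.7.** A number $m\ne0$ lies in the disc $m(\Omega_1)$ exactly when $\operatorname{Re}(1/m)\ge1/(1-\alpha)$. With $z=1/\lambda$, equation (3) reads $1/m=(1+\beta)z-\beta z^2$. So $R(1)\le1$ if and only if the real part of this polynomial is less than $1/(1-\alpha)$ on $|z|<1$. By the maximum principle, this is equivalent to
$$\max_{-1\le s\le1}\bigl(\beta+(1+\beta)s-2\beta s^2\bigr)\le\frac1{1-\alpha},$$
where $s=\operatorname{Re}z$ on the unit circle. Likewise, $R(1)<1$ is equivalent to strict inequality. The maximum equals $1$ for $\beta\le1/3$, and $(9\beta^2+2\beta+1)/(8\beta)$ otherwise. Rearranging gives the claim. ∎

**Proof of Theorem 4.8.** Put $q=1-\sqrt\alpha$. Then $(1-\alpha)(1+\beta)=2q$ and $(1-\alpha)\beta=q^2$. For $w\ne-1$, equation (3) becomes $(1-q/\lambda)^2=-Y(w)$. With $a=|Y(w)|^{1/2}$ and $\gamma=|\arg Y(w)|$, this gives
$$q^2/\Lambda_\beta(m(w))^2=\bigl(a-\sin\tfrac\gamma2\bigr)^2+\cos^2\tfrac\gamma2. \tag{10}$$
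The maximum of $\Lambda_\beta(m(w))$ on $\mathcal L(\gamma)$ is therefore $q/\cos(\gamma/2)$. In particular $R(1)=\sqrt2\,q$, which is at most $1$ exactly when $\alpha\ge\frac32-\sqrt2$.

Below the threshold, $q=\cos\psi$ with $0<\psi<\pi/4$, and $R(\kappa)=1$. Lemma A.2(2) gives $4\psi/\pi\le\nu(\kappa)\le\sin2\psi$. These are the stated bounds.

Let $\alpha\to0$, and choose $w\in\Omega_\kappa$ with $\Lambda_\beta(m(w))=1$. By (10), $\gamma\ge2\psi$ and $a\le2\sin(\gamma/2)$. Since $\gamma\le\pi\nu(\kappa)/2\to0$, we get $w\to1$. Lemma A.2(3) then gives $\sin2\psi\le(1+o(1))\nu(\kappa)$. Hence $\nu(\kappa)\sim\sin2\psi\sim2\sqrt2\,\alpha^{1/4}$, and $\kappa=2/(1+\nu(\kappa))$ has the stated expansion. ∎

## B Unstable modes force large supports: the lower bounds

We pair the iterates with a complex function that satisfies the eigenvalue equation of $P$ everywhere except on the last layer of the graph. This produces a scalar recurrence, whose forcing term is small unless the support is large.

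### B.1 Construction

Fix $t>0$. A *$t$-layered graph* $H$ is an infinite graph with finite layers $L_0=\{v\},L_1,L_2,\dots$ and the following properties.

- Edges join consecutive layers only.
- All vertices of a layer have the same number of neighbors in the previous layer, and the same number in the next.
- The number $E_j$ of edges between $L_j$ and $L_{j+1}$ is $ce^{2tj}(1+O(e^{-tj}))$.

Such a graph exists for every $t$: take $|L_j|=\lceil e^{tj}\rceil$ and join consecutive layers completely. This is an antitree [KLW13]. For an integer $B\ge2$, the rooted $B$-ary tree is $t$-layered with $e^{2t}=B$.

Our instances are the finite graphs $H_n$ induced on layers $0,\dots,n$, seeded at $v$. In $H_n$ we have $\operatorname{vol}(L_j)\asymp e^{2tj}$, with constants depending only on $H$. The iterates are constant on layers, and so is their limit $u^\star$. The iterate $u_k$ vanishes beyond layer $k-1$.

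For nonreal $w$, write $w\cosh t=\cosh(\sigma+\mathrm i\omega)$ with $\sigma=\sigma(w)>0$. The function $\sigma(w)$ is smooth. Define a function $\varphi$ with value $\varphi_j$ on $L_j$ by
$$\varphi_0=1,\qquad\varphi_1=w,\qquad E_{j-1}\varphi_{j-1}+E_j\varphi_{j+1}=w(E_{j-1}+E_j)\varphi_j .$$

### B.2 Results

**Lemma B.1.** If $f$ vanishes on $L_n$, then $\langle Wf,\varphi\rangle=m(w)\langle f,\varphi\rangle$ in $H_n$. Moreover $|\varphi_j|\le Ce^{(\sigma-t)j}$, locally uniformly in nonreal $w$.

*Proof.* The first claim holds because $P$ is symmetric and $P\varphi=w\varphi$ outside $L_n$.

The transition matrices of the recurrence for $\varphi_j$ converge, with error $O(e^{-tj})$, to a matrix with the distinct eigenvalues $e^{-t\pm(\sigma+\mathrm i\omega)}$. In its eigenbasis, which can be chosen continuously near any given $w$, their norms are at most $e^{\sigma-t}(1+Ce^{-tj})$. The product of the factors $1+Ce^{-tj}$ converges. ∎

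**Lemma B.2.** Fix a constant momentum $\beta$, a $t$-layered graph $H$, and a nonreal $w_0$ with $|w_0|\le1$ and $\sigma(w_0)<t$. There are $c,\rho_0>0$ and a neighborhood $U$ of $w_0$ with the following property.

Let $w\in U$, and suppose (3) with $m=m(w)$ has a root $\lambda$ with $|\lambda|=1+\delta>1$. Let $\rho\le\rho_0$, and run FISTA on $H_n$ with $n=\lceil t^{-1}\log(1/\rho)\rceil$. Suppose $F(u_N)-F(u^\star)\le\rho$. Let $J$ be the last layer that meets $S^\star$ or the support of some $u_k$ with $k\le N$. Then
$$\Theta:=\rho\,e^{(t+\sigma(w))J}\ge c\delta .$$

*Proof.* Choose $U$ so that Lemma B.1 is uniform on it, $\sigma(w_0)/2\le\sigma\le t$, and $|m|\le1-\alpha/2$. Then $\delta\le2$, and the other root satisfies $|\lambda'|\le1-\alpha/2$. If $J=n$, then $\Theta\ge1$ and we are done. Assume $J<n$.

*The run is not very short.* Choose $N_0$ with $4(1-\alpha/2)^{N_0}\le\alpha/4$. By (1) and the Neumann series,
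$$u^\star=(I-W)^{-1}(b-\xi^\star)\ge W^{N_0}b-\rho\mathbf 1 .$$
For $n>N_0$, the value of $W^{N_0}b$ on $L_{N_0}$ is positive and independent of $n$. If $N\le N_0$, then $u_N$ vanishes on that layer. By strong convexity its objective gap is then at least a positive constant. So $N>N_0$ once $\rho_0$ is small.

*The scalar recurrence.* With the notation of (4), let $c_k=\langle e_k,\varphi\rangle$ and $f_k=\langle\zeta_k,\varphi\rangle$. By Lemma B.1,
$$c_{k+1}=m\bigl((1+\beta)c_k-\beta c_{k-1}\bigr)-f_{k+1}\qquad(0\le k<N),\qquad c_{-1}=c_0.$$
The vectors $\xi^\star,\xi_1,\dots,\xi_N$ are bounded by $\tau$ and vanish beyond layer $J+1$. Hence $|f_k|$ and $|\langle\xi^\star,\varphi\rangle|$ are at most
$$2\tau\sum_{j\le J+1}\operatorname{vol}(L_j)|\varphi_j|\le C\Theta .$$
Pairing (1) with $\varphi$ gives $-(1-m)c_0=\alpha-\langle\xi^\star,\varphi\rangle$, so
$$|c_0|\ge\alpha/2-C\Theta. \tag{11}$$
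The vector $e_N$ vanishes beyond layer $J$, and $\|e_N\|_2^2\le2\rho/\alpha$. By Cauchy–Schwarz and $\sigma\le t$,
$$|c_N|\le C\sqrt\rho\,e^{\sigma J}\le C\sqrt\Theta. \tag{12}$$

*The unstable mode.* Put $s_k=c_k-\lambda'c_{k-1}$ and $s_k'=c_k-\lambda c_{k-1}$. Then $s_{k+1}=\lambda s_k-f_{k+1}$ and $s'_{k+1}=\lambda's'_k-f_{k+1}$. Therefore
$$|s_N|\ge\Bigl|s_0-\sum_{k=1}^N\lambda^{-k}f_k\Bigr|\ge\frac\alpha2|c_0|-\frac{C\Theta}\delta,$$
while
$$|s'_N|\le4(1-\alpha/2)^N|c_0|+C\Theta\le\frac\alpha4|c_0|+C\Theta .$$
Since $(\lambda-\lambda')c_N=\lambda s_N-\lambda's'_N$, we have $4|c_N|\ge|s_N|-|s'_N|$. With (11) and (12), this gives $\alpha^2/8\le C(\Theta/\delta+\sqrt\Theta)$. As $\delta\le2$, it follows that $\Theta\ge c\delta$. ∎

**Proof of Theorem 4.5(2).** By Lemma 4.4, there is $w_0\in\Omega_\kappa$ for which (3) has a root $\lambda_0$ of modulus $1$. The point $w_0$ is nonreal, since $\Lambda_\beta(m(w))<1$ on $[-1,1]$. So for some $t>0$ we have $0<\sigma(w_0)\le\nu(\kappa)t<t$. Take the antitree with this $t$.

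Set $\delta=1/\log(1/\rho)$ and $\lambda=(1+\delta)\lambda_0$. Define $w$ by
$$m(w)=\frac{\lambda^2}{(1+\beta)\lambda-\beta}.$$
The denominator has modulus at least $1$. Hence $w=w_0+O(\delta)$ and $\sigma(w)\le\nu(\kappa)t+O(\delta)$. Lemma B.2 gives
$$\operatorname{vol}(L_J)\ge c(\delta/\rho)^{2t/(t+\sigma(w))}\ge c(\delta/\rho)^{\kappa-O(\delta)}\ge c'(\delta/\rho)^\kappa .$$
For small $\rho$ this exceeds $1/\rho\ge\operatorname{vol}(S^\star)$. Supports are unions of layers, so $L_J$ lies in the support of some $u_k$ with $k\le N$. ∎

**Proof of the rest of Theorem 4.5.** If $\kappa>1$, then $R(1)>1$. So some nonreal $w_0$ with $|w_0|<1$ has $\Lambda_\beta(m(w_0))>1$. Take a $B$-ary tree with $B=e^{2t}$ so large that $\tanh t>|w_0|$. Then $\sinh\sigma(w_0)\le|w_0|\cosh t<\sinh t$. Apply Lemma B.2 with $w=w_0$ and conclude as above. This proves statement 3, with $\kappa'=2t/(t+\sigma(w_0))>1$.

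For the last sentence of the theorem, the initial gap is at most $\|b\|_2^2/(2\alpha)\le\alpha/2$. By Lemma A.1, $O(\log(1/\rho))$ steps reach accuracy $\rho^2$. Only the lower bound for $\kappa=1$ remains. Seed the center of a star of degree $d=\lfloor1/(2\rho)\rfloor$. Then $V_1\ge d$. Also $u_v^\star\ge b_v-\tau\ge\alpha/(2d)$, so the initial gap is at least $\alpha^3\rho/4$. For small $\rho$ this exceeds $\rho^2$, so at least one step is needed. ∎

**Proof of the lower bound in Theorem 4.6.** The star handles $\kappa=1$. Otherwise fix $1<p'<p<\kappa$, and put $\nu'=\nu(p')>\nu(p)$. Since $R(p)>1$, there are $\eta>0$, infinitely many $k$, and points $w_k\in\Omega_p$ with $|r_k(w_k)|\ge e^{\eta k}$.

Pass to a subsequence with $w_k\to w_\infty$. The limit is nonreal, by Lemma A.1(2) and Bernstein's lemma for $[-1,1]$. Choose $t>0$ with $\sigma(w_\infty)\le\nu(p)t$, and a $t$-layered graph $H$. For large $k$ we have $\sigma(w_k)\le\nu't$.

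On $H_k$, let $\bar u_i$ be the iterates of (2) with $\xi=0$. Then $\bar u_k=(I-r_k(P))(I-W)^{-1}b$, so $\|\bar u_k\|_2\le2$. Also $\bar u_0,\dots,\bar u_k$ vanish on $L_k$. Lemma B.1 with $w=w_k$ gives
$$\langle\bar u_k,\varphi\rangle=\alpha\,\frac{1-r_k(w_k)}{1-m(w_k)} .$$
Since $\operatorname{vol}(L_j)|\varphi_j|\le Ce^{(1+\nu')tj}$, for large $k$ some layer $j<k$ satisfies
$$|\bar u_k|\ge e^{\eta k/2}\rho\ \text{ on }L_j,\qquad\text{where }\rho:=e^{-(1+\nu')tj}.$$
In particular $\rho\le2e^{-\eta k/2}\to0$.

Run FISTA with this $\rho$, and suppose $u_1,\dots,u_k$ all vanish on the layers of index at least $j$. Then $\xi_1,\dots,\xi_k$ vanish beyond layer $j$. Lemma A.1(3) gives
$$ce^{tj}e^{\eta k/2}\rho\le\|u_k-\bar u_k\|_2\le C\max_{i\le k}\|\xi_i\|_2\le C\rho e^{tj},$$
which is false for large $k$. So some iterate has a layer of index at least $j$ in its support, and $V(\rho)\ge ce^{2tj}=c\rho^{-p'}$. Let $p'\to\kappa$. ∎

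## C The trade-off between rate and locality

### C.1 A limit for every schedule

**Proof of Theorem 4.9(1).** Let $R(p)\le1$, $\gamma=\arcsin\nu(p)$ and $\theta=\theta(p)$. By Lemma A.2, $\max_{\mathcal L(\gamma)}|r_k|\le e^{o(k)}$.

Use the coordinate $X=-Y(w)$. The complement of the lens becomes the sector $|\arg X|<\pi-\gamma$, and $w=\infty$ becomes $X=1$. The map $X\mapsto X^\theta$ sends this sector onto the right half-plane. The Green function is therefore
$$g=\log\left|\frac{1+X^\theta}{1-X^\theta}\right|.$$
On $|X|\le3\alpha\le1/4$ we have $|X|^\theta\le1/2$, so $g\le(2\log3)|X|^\theta\le7\alpha^\theta$. Bernstein's lemma gives $|r_k|\le\exp(7\alpha^\theta k+o(k))$ on this disc.

At $X=\alpha$ we have $m(w)=1$, and hence $r_k=1$. The radius $[-3\alpha,0]$ corresponds to a subset of $w\in[-1,1]$. Slit the disc along this radius. The square-root map shows that the circle has harmonic measure $\frac4\pi\arctan(1/\sqrt3)=\frac23$ seen from $X=\alpha$. Since $\log|r_k|$ is subharmonic,
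$$0\le\tfrac23\bigl(7\alpha^\theta k+o(k)\bigr)+\tfrac13\log\max_{[-1,1]}|r_k| .$$
Thus $\max_{[-1,1]}|r_k|\ge\exp(-14\alpha^\theta k-o(k))$.

Now take a cycle on $n>2k$ vertices. As $\rho\to0$, the objective gap at step $k$ tends to $\frac12\langle r_k(P)b,(I-W)^{-1}r_k(P)b\rangle$. This is at least
$$\tfrac12\|r_k(P)b\|_2^2=\frac{\alpha^2}{4n}\sum_{j=1}^nr_k\Bigl(\cos\frac{2\pi j}n\Bigr)^2\ge\frac{\alpha^2}{4(2k+1)}\max_{[-1,1]}|r_k|^2 .$$
The last step applies Parseval's identity and Cauchy–Schwarz to the $2k+1$ Fourier coefficients of $r_k(\cos\omega)$. So $\mathrm{Gap}_k\ge\exp(-28\alpha^{\theta(p)}k-o(k))$. Take the infimum over $p$ with $R(p)\le1$. ∎

### C.2 Restart schedules that attain the limit

We mix blocks of constant momentum $\beta(s)=\frac{1-s}{1+s}$, with $s\in(0,1]$ distributed according to a power law. The growth in some blocks is offset by decay in the others. The value $s=1$ gives ISTA.

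Fix $1<p<2$ and $\theta(p)<\theta<1$, and let $K=\{(1+w)/2:w\in\Omega_p\}$.

**Lemma C.1.** There is $M>0$, depending only on $p$ and $\theta$, such that for all $m\in K\setminus\{1\}$,
$$M\log|m|+I(m)<0,\qquad\text{where}\quad I(m)=\int_0^1\log\Lambda_{\beta(s)}(m)\,s^{2\theta-2}\,ds .$$

*Proof.* The integral is bounded above on $K$. Also $\log|m|\le0$ on $K$, and $\log|m|$ is bounded away from $0$ outside any neighborhood of $1$. It therefore suffices to show that $I(m)<0$ for $m\ne1$ near $1$.

Write $m=(1+w)/2$ and $Y=Y(w)=1/m-1$. Solving (3) gives
$$\Lambda_{\beta(s)}(m)=|m|\,|1+z_s|,\qquad z_s=\frac{\sqrt{s^2-(1-s^2)Y}-s}{1+s},$$
where the square root $S$ has nonnegative real part. We have $|S-s||S+s|\le|Y|$ and $|S+s|\ge\max\{|S-s|,s\}$. Hence $|z_s|\le\min\{|Y|^{1/2},|Y|/s\}$. From $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ we obtain
$$I(m)\le\int_0^1\operatorname{Re}z_s\;s^{2\theta-2}\,ds+O(|Y|).$$

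Take any sequence $m\to1$ in $K\setminus\{1\}$, and pass to a subsequence with $\arg Y\to\gamma_0$. By Lemma A.2(3), $|\gamma_0|\le\arcsin\nu(p)$. Substitute $s=|Y|^{1/2}a$. Dominated convergence, with the integrable majorant $\min\{1,1/a\}\,a^{2\theta-2}$, gives
$$\limsup|Y|^{-\theta}I(m)\le\int_0^\infty\Bigl(\operatorname{Re}\sqrt{a^2-e^{\mathrm i\gamma_0}}-a\Bigr)a^{2\theta-2}\,da. \tag{13}$$

For $Z>0$, scaling shows that $\int_0^\infty(\sqrt{a^2+Z}-a)a^{2\theta-2}da=c_\theta Z^\theta$ with $c_\theta>0$. This identity continues analytically to $\mathbb C\setminus(-\infty,0]$, and its real part extends continuously to the negative axis. The right side of (13) therefore equals $c_\theta\cos(\theta(\pi-|\gamma_0|))$. This is negative, because $\theta(p)<\theta<1$ places $\theta(\pi-|\gamma_0|)$ in $(\pi/2,\pi)$. ∎

**Proof of Theorem 4.9(2).** Let $\mu$ be the probability measure on $(0,1]$ obtained by normalizing the sum of $s^{2\theta-2}ds$ and an atom of mass $M$ at $1$. It does not depend on $\alpha$, and
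$$\mu\bigl([\sqrt\alpha/2,\sqrt\alpha]\bigr)=2c_1\alpha^{\theta-1/2}\qquad\text{for some }c_1=c_1(p,\theta)>0 .$$

Fix $\alpha$. Since $K$ is convex and contains $0$, the set $m(\Omega_p)=(1-\alpha)K$ is a compact subset of $K\setminus\{1\}$. As $\epsilon\downarrow0$, the continuous functions $m\mapsto\int\log(\Lambda_{\beta(s)}(m)+\epsilon)\,d\mu(s)$ decrease. By Lemma C.1, their limit is negative or $-\infty$ at every point of this set. By compactness, one of them is negative on the whole set. Fix that $\epsilon$.

The integrand is uniformly continuous in $(s,m)$. Taking sufficiently many quantiles $s_1,\dots,s_n$ of $\mu$ therefore ensures that
$$\max_{m\in m(\Omega_p)}\ \prod_{j=1}^n\bigl(\Lambda_{\beta(s_j)}(m)+\epsilon\bigr)<1, \tag{14}$$
and that at least $c_1\alpha^{\theta-1/2}n$ of the $s_j$ lie in $[\sqrt\alpha/2,\sqrt\alpha]$.

One period of the schedule consists of $n$ blocks of $\ell$ steps each. Block $j$ begins with a restart and then uses momentum $\beta(s_j)$.

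*Locality.* Because of the restarts, the residual polynomial of a period is the product of the polynomials of its blocks. By (9), the polynomial of block $j$ has modulus at most $(1+4\ell)\Lambda_{\beta(s_j)}(m)^\ell$. By (14), the product has modulus at most $1$ on $\Omega_p$ once $\ell$ is large. Hence $R(p)\le1$ and $\kappa\le p$.

*Rate.* By Lemma A.1(1), the objective gap within a block never exceeds its value at the start of that block. We also use the standard guarantee [Bec17, §10.7.7]: if the smooth part is $1$-smooth and $s^2$-strongly convex, then $\ell$ steps with momentum $\beta(s)$ from a restart multiply the gap by at most $2(1-s)^\ell$.

This applies to every $s_j\in[\sqrt\alpha/2,\sqrt\alpha]$. For large $\ell$, each such block multiplies the gap by at most $e^{-\ell\sqrt\alpha/4}$. A period of $n\ell$ steps therefore multiplies it by at most $\exp(-c_1\alpha^\theta n\ell/4)$. The claim follows with $c_0=c_1/4$. ∎
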